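# A Short Proof of the Error Bound for Distributed Robust Kalman Filters over Corrupted Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of He, Johansson and Fang that their distributed robust Kalman filter has mean square error at most $\eta/\alpha$ after a fixed transient, where $\alpha$ is a collective observability constant. The setting is a strongly connected network, uniformly bounded and uniformly invertible dynamics, independent noise, and bounded channel corruption. We give a short, self-contained proof, which carries a covariance bound along one path and takes a trace against the observability Gramian. We make two corrections to the printed noise assumption, an upper bound on the process noise covariance and a shifted index, and show that the theorem is false if either is omitted. The channel noise may be biased. If it has zero mean, $\eta$ is explicit and independent of $\alpha$.

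**Index Terms.** Distributed Kalman filter, covariance intersection, channel noise, collective observability.

## 1. Introduction

Sensors that share estimates over a network rarely know how their errors are correlated. Covariance intersection (CI) [2] fuses estimates without this knowledge, and so underlies many distributed Kalman filters. The basic question about such a filter is whether every sensor keeps a bounded mean square error (MSE) when only the network as a whole observes the state.

For time-invariant systems and perfect links, Battistelli and Chisci [3] answered this question positively. Time-varying systems were treated in [4], and time-varying graphs in [5], [6]. He, Johansson and Fang [1] allowed multiplicative noise, fading measurements, and corruption of both the estimates and the matrices that are transmitted. Their main result, [1, Theorem 3.1], bounds the MSE of their distributed robust Kalman filter (DRKF).

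The proofs in [1], [4] and the recent [5] follow the method of [3]. A uniform *lower* bound on the covariances is used to turn additive noise into a multiplicative loss of information. The resulting inequalities for the inverse covariances are unrolled over the whole network. A Gramian is then extracted from a sum weighted by products of adjacency matrices.

This paper contributes the following.

- We prove the MSE bound of [1], under its assumptions with two corrections, from two one-line matrix inequalities and one trace (Theorem 3.1). The transient is the same as in [1], and the bound controls the trace of the error matrix as well as its largest eigenvalue.
- We treat zero-mean and biased channel noise in a single induction (Lemma 3.1). The assumptions of [1] permit a bias, but the proof there omits the cross term that a bias creates.
- We show that neither correction can be omitted, and that with biased channel noise $\eta$ cannot be uniform in $\alpha$ (Section 4).

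The simplification lies in the covariance bound. First, we propagate $P+I$ instead of $P^{-1}$, so we need neither a uniform lower bound on the covariances nor the information-loss lemma [3, Lemma 1]. Second, we keep one neighbor at each fusion, so no coupled recursion or power of the adjacency matrix appears. Third, each measurement enters through a scalar inequality that is linear in the covariance, and summing these inequalities gives the result.

Several ingredients come from earlier work. The zero-mean consistency induction is standard [1], [2], [4]. Using the slack from positive process noise to control a bias is in the spirit of [3] and [4, Theorem 5]. Paths and spanning trees were used to analyze CI filters in [6], [7], and Gramian bounds for centralized filters are classical [8]. Lemma 3.2 redoes two computations of [1] with corrected indices. The only outside facts we use are elementary linear algebra and probability, and the textbook identities (5).

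Section 2 describes the model, and Section 3 states the results. Section 4 contains the counterexamples, and Section 5 closes the paper. The proofs of the results in Section 3 are in the Appendix.

### Notations

Symmetric matrices are compared in the positive semidefinite order. We write $I$ for the identity, $\operatorname{Tr}$ for the trace, and $\|\cdot\|$ for the Euclidean or spectral norm. Recall that $X\le Y$ and $Z\ge0$ imply $\operatorname{Tr}(ZX)\le\operatorname{Tr}(ZY)$. Statements quoted from [1] refer to its arXiv version.

## 2. Problem Formulation

### A. Motivating example

Suppose one sensor measures a scalar state through $y=Hx+v$, with $H\neq0$ and noise variance $R$. Put $J=H^2/R$. However poor the prior, the updated variance satisfies $J\tilde P\le1$. Each transmission, fusion and prediction multiplies a variance bound by a constant and adds a constant. Every sensor within a bounded number of hops therefore has a bounded variance.

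For a vector state, $J\tilde P\le1$ becomes $\operatorname{Tr}(J\tilde P)\le n$. This controls only the measured directions, but such inequalities can be added over sensors and times. Our proof does exactly this.

### B. Preliminaries

The state $x_k\in\mathbb R^n$ and the measurements of the sensors $i\in\mathcal V=\{1,\dots,N\}$ obey

$$x_{k+1}=(A_k+\epsilon_kF_k)x_k+w_k,\qquad y_{k,i}=\gamma_{k,i}C_{k,i}x_k+v_{k,i}.\tag{1}$$

Here $F_k$ is nonsingular, and $\epsilon_k\in\mathbb R$, $w_k$ and $v_{k,i}$ have zero mean. The fading factor $\gamma_{k,i}\in[0,1]$ has mean $\tau_{k,i}>0$. We put $H_{k,i}=\tau_{k,i}C_{k,i}$ and $\Phi_{k,t}=A_{k-1}\cdots A_t$, with $\Phi_{t,t}=I$.

The directed graph $\mathcal G$ has weights $a_{i,j}\ge0$ with $a_{i,i}>0$ and $\sum_ja_{i,j}=1$. Sensor $i$ hears from $\mathcal N_i=\{j:a_{i,j}>0\}$. A pair $(\tilde x_{k,j},\tilde P_{k,j})$ sent by $j\in\mathcal N_i$ arrives as

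$$(\tilde x_{k,j}+\zeta_{k,i,j},\ \tilde P_{k,j}+\mathcal D_{k,i,j}),\tag{2}$$

where $\mathcal D_{k,i,j}$ is symmetric. The estimate of sensor $i$ is $\hat x_{k,i}$, and its error is $e_{k,i}=\hat x_{k,i}-x_k$. The first assumption is that of [1].

**Assumption 2.1.**

1. The variables $x_0,\hat x_{0,i},\epsilon_k,w_k,\gamma_{k,i},v_{k,i},\zeta_{k,i,j},\mathcal D_{k,i,j}$ are mutually independent.
2. There are known deterministic bounds
$$E\{x_0x_0^T\}\le P_0,\quad E\{e_{0,i}e_{0,i}^T\}\le P_{0,i},\quad E\{w_kw_k^T\}\le Q_k,$$
$$E\{\epsilon_k^2\}\le\mu_k,\quad \operatorname{Var}\gamma_{k,i}\le\varphi_{k,i},\quad E\{v_{k,i}v_{k,i}^T\}\le R_{k,i},$$
with $R_{k,i}>0$. For some constants $q,h>0$, we have $Q_k\ge qI$ and $H_{k,i}^TR_{k,i}^{-1}H_{k,i}\le hI$.
3. There are known matrices $\Upsilon_{i,j},\mathcal D_{i,j}\ge0$ with $\zeta_{k,i,j}\zeta_{k,i,j}^T\le\Upsilon_{i,j}$ and $-\mathcal D_{i,j}\le\mathcal D_{k,i,j}\le\mathcal D_{i,j}$.

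### C. Problem

Bounding the MSE of the DRKF raises three questions.

**(a)** How does the error compare with the matrix $P_{k,i}$ that the filter computes? (Lemma 3.1)

**(b)** Why does $P_{k,i}$ stay bounded? (Lemma 3.2 and Theorem 3.1)

**(c)** Which restrictions on the noise are unavoidable? (Section 4)

## 3. Distributed Robust Kalman Filter Analysis

We recall the filter, compare its error with $P_{k,i}$, and then state the bound. Starting from $\Pi_0=P_0$, define

$$B_k=Q_k+\mu_kF_k\Pi_kF_k^T,\qquad \Pi_{k+1}=A_k\Pi_kA_k^T+B_k,\tag{3}$$

$$\bar R_{k,i}=R_{k,i}+\varphi_{k,i}C_{k,i}\Pi_kC_{k,i}^T,\qquad J_{k,i}=H_{k,i}^T\bar R_{k,i}^{-1}H_{k,i}\le hI.\tag{4}$$

**Algorithm 1 (DRKF of [1]).** At each time $k\ge1$, sensor $i$ performs three steps.

*Prediction:*
$$\bar x_{k,i}=A_{k-1}\hat x_{k-1,i},\qquad \bar P_{k,i}=A_{k-1}P_{k-1,i}A_{k-1}^T+B_{k-1}.$$

*Update:* with $K_{k,i}=\bar P_{k,i}H_{k,i}^T(H_{k,i}\bar P_{k,i}H_{k,i}^T+\bar R_{k,i})^{-1}$,
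$$\tilde x_{k,i}=\bar x_{k,i}+K_{k,i}(y_{k,i}-H_{k,i}\bar x_{k,i}),\qquad \tilde P_{k,i}=(I-K_{k,i}H_{k,i})\bar P_{k,i}.$$

*Fusion:* with $\check P_{k,i,j}=\tilde P_{k,j}+\mathcal D_{k,i,j}+\mathcal D_{i,j}+\Upsilon_{i,j}$,
$$P_{k,i}=\Big(\sum_{j\in\mathcal N_i}a_{i,j}\check P_{k,i,j}^{-1}\Big)^{-1},\qquad \hat x_{k,i}=P_{k,i}\sum_{j\in\mathcal N_i}a_{i,j}\check P_{k,i,j}^{-1}(\tilde x_{k,j}+\zeta_{k,i,j}).$$

Since $\bar P_{k,i}\ge Q_{k-1}>0$, the usual forms of the Kalman update [9] apply. With indices omitted, they are

$$\tilde P=(I-KH)\bar P(I-KH)^T+K\bar RK^T=(\bar P^{-1}+J)^{-1}.\tag{5}$$

Put $d=\max_{i,\,j\in\mathcal N_i}\|2\mathcal D_{i,j}+\Upsilon_{i,j}\|$. Assumption 2.1 gives

$$\tilde P_{k,j}+\Upsilon_{i,j}\le\check P_{k,i,j}\le\tilde P_{k,j}+dI.\tag{6}$$

In particular, all the inverses in Algorithm 1 exist. Let $\mathcal W$ be the $\sigma$-algebra generated by all the $\mathcal D_{k,i,j}$. Every gain and covariance matrix in the algorithm is $\mathcal W$-measurable.

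**Lemma 3.1.** *Under Assumption 2.1, the inequality $E\{e_{k,i}e_{k,i}^T\mid\mathcal W\}\le\kappa P_{k,i}$ holds for all $k,i$*

1. *with $\kappa=1$, if all the $\zeta_{k,i,j}$ have zero mean;*
2. *with $\kappa=2+\lambda_2p/q$, if $P_{k,i}\le pI$ and $A_kA_k^T\le\lambda_2I$ for all $k,i$, where $p$ and $\lambda_2$ are deterministic constants.*

*Proof.* See Appendix A. ∎

We take the observability condition of [1] unchanged.

**Assumption 3.1 (Robust collective observability).** For some integer $\bar N>0$, some $\alpha>0$ and every $s$,

$$\sum_{j\in\mathcal V}\sum_{t=s}^{s+\bar N}\Phi_{t,s}^TH_{t,j}^T\tilde R_{t,j}^{-1}H_{t,j}\Phi_{t,s}\ge\alpha I.\tag{7}$$

Here $\tilde R_{t,j}=R_{t,j}+\varpi_t\varphi_{t,j}C_{t,j}C_{t,j}^T$ and, with $\bar\alpha_l=\|A_l\|^2+\mu_l\|F_l\|^2$,

$$\varpi_t=\|P_0\|\prod_{l=0}^{t-1}\bar\alpha_l+\sum_{m=1}^{t}\|Q_{m-1}\|\prod_{l=m}^{t}\bar\alpha_l+\|Q_t\|.$$

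Let $k_0<k_1<\cdots$ be the times at which $\mu_k>0$. For consecutive such times $l=k_t$ and $m=k_{t+1}$, put

$$\rho_t=\frac{\mu_m}{\mu_l}\|F_m\Phi_{m,l}F_l^{-1}\|^2+\mu_m\|F_m\Phi_{m,l+1}\|^2,\qquad g_t=\mu_m\Big\|\sum_{k=l}^{m}F_m\Phi_{m,k}Q_k\Phi_{m,k}^TF_m^T\Big\|.$$

**Assumption 3.2.** For some $\lambda_1,\lambda_2,M,\bar q>0$ and $\varrho\in(0,1)$,

$$\lambda_1I\le A_kA_k^T\le\lambda_2I\quad\text{for all }k,\tag{8}$$

$$\prod_{t=s}^{s'}\rho_t\le M\varrho^{s'-s}\ \ (s\le s'),\qquad \sup_tg_t<\infty,\qquad \sup_k\|Q_k\|\le\bar q.\tag{9}$$

We take $\lambda_1\le1$ without loss of generality. The conditions on $\rho_t$ and $g_t$ are not needed if only finitely many $\mu_k$ are positive.

Assumption 3.2 differs from its counterpart in [1] in two places. There, the second term of $\rho_t$ has $\Phi_{m,l}$ in place of $\Phi_{m,l+1}$, and no upper bound on $Q_k$ is stated. Example 1 shows that undoing either correction makes the theorem false.

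**Lemma 3.2.** *Let Assumption 2.1 hold.*

1. *Condition (9) implies $b:=\sup_k\|B_k\|<\infty$.*
2. *Conditions (7) and (8) imply, for every $s$,*
$$\sum_{j\in\mathcal V}\sum_{t=s}^{s+\bar N}\Phi_{t,s}^TJ_{t,j}\Phi_{t,s}\ge\lambda_1\alpha I.\tag{10}$$

*Proof.* See Appendix B. ∎

Let $a$ be the smallest positive weight $a_{i,j}$, and set

$$L=N+\bar N,\qquad c=\frac{(1+d)(1+b)}{a\lambda_1},\qquad \eta_0=\frac{nN(\bar N+1)(1+h)\,c^L\lambda_2^{L-1}}{\lambda_1}.$$

**Theorem 3.1.** *Let Assumptions 2.1, 3.1 and 3.2 hold, and let $\mathcal G$ be strongly connected. Then there is a finite $\eta>0$ such that Algorithm 1 satisfies*

$$\lambda_{\max}\big(E\{e_{k,i}e_{k,i}^T\}\big)\le E\|e_{k,i}\|^2\le\frac{\eta}{\alpha}\qquad\text{for all }k\ge N+\bar N,\ i\in\mathcal V.$$

*If all the $\zeta_{k,i,j}$ have zero mean, one may take $\eta=\eta_0$. Both conclusions remain true when (9) is replaced by the weaker condition $b<\infty$.*

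*Proof.* See Appendix C. ∎

By its last sentence, the theorem also covers every system that satisfies the uncorrected assumptions of [1] and has $b<\infty$. The next section shows that no general bound exists when $b=\infty$.

## 4. Examples

The two examples below show the limits of Theorem 3.1. They are not used in its proof.

### A. Example 1: The two corrections

Take any system with $b=\infty$. Let $x_0$, $w_k$ and $\epsilon_k$ be centered Gaussian variables attaining their bounds, and take $\hat x_{0,i}=0$ and $P_{0,i}=P_0$. Then $\xi_k=w_k+\epsilon_kF_kx_k$ has second moment exactly $B_k$.

Attach two sensors with $C_{k,i}=0$ along a new path $1\to N+1\to N+2\to1$. This preserves strong connectivity and the conditions on noise and observability. Both new sensors have zero gain, so $\hat x_{k,N+2}-A_{k-1}x_{k-1}$ involves neither $w_{k-1}$ nor $\epsilon_{k-1}$, and is orthogonal to $\xi_{k-1}$. Hence

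$$E\{e_{k,N+2}e_{k,N+2}^T\}\ge B_{k-1},$$

and the MSE is unbounded.

It remains to see that $b=\infty$ can occur when a correction is undone. Start from $n=N=1$ with noiseless channels, $A_k=1/2$, $F_k=C_{k,1}=R_{k,1}=\gamma_{k,1}=P_0=1$ and $\varphi_{k,1}=0$. Then (8) holds, and (7) holds with $\alpha=\bar N=1$.

- Let $Q_k=1$ and $\mu_k=2$. With the index printed in [1], $\rho_t=3/4$ and $g_t=5/2$, so all the conditions hold. Yet $\Pi_{k+1}=\frac94\Pi_k+1$, and $B_k=1+2\Pi_k\to\infty$.
- Let $Q_k=k+1$ and $\mu_k=2^{-k}$. With either index, $\rho_t\le5/8$ and $g_t\le2^{-t}(t+2)$. Only the upper bound on $Q_k$ fails, and $B_k\ge k+1$.

### B. Example 2: Biased channel noise

Let $n=N=1$ and drop the sensor indices. Take $\mu_k=\varphi_k=0$, $\gamma_k=Q_k=R_k=\Upsilon=1$, $\mathcal D=0$ and $\zeta_k\equiv1$. Let $C_k=\delta=4^{-m}$ for an integer $m\ge1$, and let $A_k\in\{1,2\}$. The assumptions hold with $\bar N=1$ and $\alpha=\delta^2$, and the constants in $\eta_0$ can be chosen independently of $m$. The mean error $\beta_k=E\{e_k\}$ satisfies

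$$\beta_k=\frac{A_{k-1}\beta_{k-1}}{1+\delta^2\bar P_k}+1,\qquad \bar P_{k+1}=A_k^2\Big(\frac{\bar P_k}{1+\delta^2\bar P_k}+1\Big)+1.$$

If $A_k\equiv1$, then $\bar P_k\to z=1+\sqrt{1+2/\delta^2}<3/\delta$ and $\beta_k\to1+1/(\delta^2z)$. So at some time $k^*\ge2$ we have $\bar P_{k^*}\le3/\delta$ and $\beta_{k^*}\ge1/(3\delta)$.

Switch to $A_k=2$ for $k\ge k^*$. Since $\bar P_{k+1}+2\le4(\bar P_k+2)$, we get $\bar P_{k^*+l}\le5\cdot4^l/\delta$, and so $\sum_{l=1}^m\delta^2\bar P_{k^*+l}<7$. It follows that

$$\beta_{k^*+m}\ge\frac{2^m\exp(-7)}{3\delta},\qquad \alpha E\{e_{k^*+m}^2\}\ge\frac{4^m\exp(-14)}{9}.$$

The last bound tends to infinity with $m$. Thus the zero-mean condition for $\eta=\eta_0$ cannot be dropped.

## 5. Conclusion

We gave a short proof that the DRKF has bounded MSE on a strongly connected network, under the assumptions of [1] with two necessary corrections. Each update bounds one linear functional of the covariance. That bound survives transport along a path, and collective observability combines the transported bounds into a bound on the trace.

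## Appendix

### A. Proof of Lemma 3.1

Write $\langle z\rangle=E\{zz^T\mid\mathcal W\}$. Conditioning on $\mathcal W$ fixes the matrices of the filter and, by independence, leaves the joint law of the other noise and the initial data unchanged. Put

$$\xi_k=w_k+\epsilon_kF_kx_k,\qquad \nu_{k,i}=v_{k,i}+(\gamma_{k,i}-\tau_{k,i})C_{k,i}x_k,$$

so that $x_{k+1}=A_kx_k+\xi_k$ and $y_{k,i}=H_{k,i}x_k+\nu_{k,i}$. Let $\bar e_{k,i}$ and $\tilde e_{k,i}$ be the errors of $\bar x_{k,i}$ and $\tilde x_{k,i}$.

By independence, $\xi_k$ has zero mean given $(\mathcal W,x_k,e_{k,i})$, and $\nu_{k,i}$ has zero mean given $(\mathcal W,x_k,\bar e_{k,i})$. Thus they contribute no cross terms below. If $\langle x_k\rangle\le\Pi_k$, then (3) and (4) give $\langle\xi_k\rangle\le B_k$, $\langle\nu_{k,i}\rangle\le\bar R_{k,i}$ and $\langle x_{k+1}\rangle\le\Pi_{k+1}$. These bounds therefore hold at all times.

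Set $r=1$ in case 1 and $r=\kappa-1$ in case 2. The claim holds at $k=0$. Assume it at time $k-1$ for every sensor.

*Prediction.* Let $Y=A_{k-1}P_{k-1,j}A_{k-1}^T$. Since $\bar e_{k,j}=A_{k-1}e_{k-1,j}-\xi_{k-1}$,

$$\langle\bar e_{k,j}\rangle\le\kappa Y+B_{k-1}\le r\bar P_{k,j}.$$

The last step is an equality in case 1. In case 2 it follows from $Y\le\lambda_2pI\le(r-1)B_{k-1}$.

*Update.* From $\tilde e=(I-KH)\bar e+K\nu$, the first identity in (5), and $r\ge1$, we get $\langle\tilde e_{k,j}\rangle\le r\tilde P_{k,j}$.

*Transmission.* Using (6),

$$\langle\tilde e_{k,j}+\zeta_{k,i,j}\rangle\le\kappa(\tilde P_{k,j}+\Upsilon_{i,j})\le\kappa\check P_{k,i,j}.$$

The first step holds in case 1 because the cross term vanishes. In case 2 it follows from $(u+v)(u+v)^T\le(1+1/r)uu^T+(1+r)vv^T$.

*Fusion.* The error $e_{k,i}$ is the convex combination, with weights $a_{i,j}$, of the vectors $P_{k,i}\check P_{k,i,j}^{-1}(\tilde e_{k,j}+\zeta_{k,i,j})$. The map $z\mapsto zz^T$ is convex, because $(u^Tz)^2$ is convex in $z$ for each $u$. Hence

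$$\langle e_{k,i}\rangle\le\kappa\sum_{j\in\mathcal N_i}a_{i,j}P_{k,i}\check P_{k,i,j}^{-1}P_{k,i}=\kappa P_{k,i}.\qquad∎$$

### B. Proof of Lemma 3.2

1\) It suffices to bound $\Theta_k=\mu_kF_k\Pi_kF_k^T$. This vanishes outside the times $k_t$, so we may assume there are infinitely many of them. For $l=k_t$ and $m=k_{t+1}$, recursion (3) gives

$$\Pi_m=\Phi_{m,l}\Pi_l\Phi_{m,l}^T+\Phi_{m,l+1}\Theta_l\Phi_{m,l+1}^T+\sum_{k=l+1}^m\Phi_{m,k}Q_{k-1}\Phi_{m,k}^T.$$

Substituting $\Pi_l=\mu_l^{-1}F_l^{-1}\Theta_lF_l^{-T}$ and $Q_{k-1}\le(\bar q/q)Q_k$, we obtain

$$\|\Theta_{k_{t+1}}\|\le\rho_t\|\Theta_{k_t}\|+g,\qquad g=(\bar q/q)\sup_tg_t.$$

By (9), iteration yields $\|\Theta_{k_{t+1}}\|\le M\|\Theta_{k_0}\|+g+gM/(1-\varrho)$.

2\) Iterating $\|\Pi_{t+1}\|\le\bar\alpha_t\|\Pi_t\|+\|Q_t\|$ gives

$$\|\Pi_t\|\le\|P_0\|\prod_{l=0}^{t-1}\bar\alpha_l+\sum_{m=1}^{t}\|Q_{m-1}\|\prod_{l=m}^{t-1}\bar\alpha_l\le\frac{\varpi_t}{\lambda_1},$$

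since $\lambda_1\le\min\{1,\bar\alpha_t\}$. Hence $\bar R_{t,j}\le\tilde R_{t,j}/\lambda_1$, and (7) implies (10). ∎

### C. Proof of Theorem 3.1

Fix any realization of the matrices $\mathcal D_{k,i,j}$.

*One step.* For $j\in\mathcal N_i$, keeping a single term of the fusion sum gives $P_{k,i}\le\check P_{k,i,j}/a$. By (6),

$$P_{k,i}+I\le\frac{1+d}{a}\,(\tilde P_{k,j}+I).\tag{11}$$

Since $\tilde P_{k,j}\le\bar P_{k,j}$, $B_{k-1}\le bI$ and $I\le A_{k-1}A_{k-1}^T/\lambda_1$,

$$\tilde P_{k,j}+I\le\frac{1+b}{\lambda_1}\,A_{k-1}(P_{k-1,j}+I)A_{k-1}^T.\tag{12}$$

*One path.* Let $i,j\in\mathcal V$ be arbitrary, and let $1\le t\le k-N+1$. Take a shortest path from $j$ to $i$ and pad it with self-loops to length $k-t+1$. Applying (11) and (12) alternately along this walk gives

$$P_{k,i}\le c^{\,k-t+1}\,\Phi_{k,t}(\tilde P_{t,j}+I)\Phi_{k,t}^T.\tag{13}$$

*One trace.* Let $k\ge L$, $s=k-L+1$ and $X=\Phi_{k,s}^{-1}P_{k,i}\Phi_{k,s}^{-T}$. For every $j$ and every $t$ with $s\le t\le s+\bar N=k-N+1$, inequality (13) implies

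$$\Phi_{t,s}X\Phi_{t,s}^T\le c^L(\tilde P_{t,j}+I).$$

By (5), $J_{t,j}\le\tilde P_{t,j}^{-1}$, so $\operatorname{Tr}(J_{t,j}\tilde P_{t,j})\le n$. By (4), $\operatorname{Tr}J_{t,j}\le nh$. Taking the trace of (10) against $X$ therefore yields

$$\lambda_1\alpha\operatorname{Tr}X\le\sum_{j\in\mathcal V}\sum_{t=s}^{s+\bar N}\operatorname{Tr}\big(J_{t,j}\Phi_{t,s}X\Phi_{t,s}^T\big)\le N(\bar N+1)\,c^L\,n(1+h).$$

Since $\|\Phi_{k,s}\|^2\le\lambda_2^{L-1}$,

$$\operatorname{Tr}P_{k,i}\le\lambda_2^{L-1}\operatorname{Tr}X\le\frac{\eta_0}{\alpha}\qquad(k\ge L).\tag{14}$$

For $k<L$, (11) and (12) with $j=i$ give $\|P_{k,i}\|\le(c\lambda_2)^k\|P_{0,i}+I\|$. Thus one deterministic constant $p$ bounds all the $\|P_{k,i}\|$, and Lemma 3.1 applies. Taking traces and expectations there and using (14), we obtain $E\|e_{k,i}\|^2\le\kappa\eta_0/\alpha$ for $k\ge L$.

This proves the theorem with $\eta=\kappa\eta_0$, where $\kappa=1$ for zero-mean channel noise. Condition (9) was used only through $b<\infty$. ∎
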